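# Multistage Two-Sample Tests for High-Dimensional Data with the Fewest Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aoshima and Yata (2011) gave a two-stage test for the equality of two $p$-dimensional means with prespecified size and power. It samples whole vectors and uses on the order of $p^{3/2}$ scalar measurements. We ask how many measurements are needed when variables can be measured separately. For normal populations we obtain (1) *the minimax expected number of measurements, with its exact constant, for every number of stages*. Its order is $p(\log p)^2$ for one stage, $p\log p\log\log p$ for two stages, and $p\log p$ for sequential sampling, where the constant contains the factor $\sqrt{2/(\pi e)}$. We give (2) *a distribution-free stopping rule* that retains a variable with probability at least proportional to its squared mean difference. It yields (3) *a sequential test that attains the bound and adapts to unknown variances*. We also give (4) *optimal two-stage and multistage tests* and (5) *a lower bound on the number of individuals* that such savings require.

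**Keywords:** Adaptive sampling; Reverse martingale; Sample size determination; Square-root boundary; Two-sample test; Two-stage procedure.

**Subject Classifications:** 62L10, 62L05; 62H15.

## 1. INTRODUCTION

In many high-dimensional experiments each variable is assayed, and paid for, separately. Aoshima and Yata (2011) carried the two-stage sampling of Stein (1945) over to high-dimensional inference. Their Section 3 determines how many whole vectors give prespecified size and power to the two-sample statistic of Bai and Saranadasa (1996) and Chen and Qin (2010). Their Section 5, on variable selection, counts cost differently. There the second stage measures only the screened variables, and the cost is the number of scalar measurements. We put the two sections together. *How many scalar measurements does the two-sample test need, and what is each additional stage worth?*

Let $\pi_1,\pi_2$ be independent $p$-variate populations with unknown means $\boldsymbol\mu_i=(\mu_{i1},\dots,\mu_{ip})^T$ and unknown covariance matrices $\boldsymbol\Sigma_i>\mathbf O$. Denote the diagonal elements of $\boldsymbol\Sigma_i$ by $\sigma_{(i)j}$. Put $d_j=\mu_{1j}-\mu_{2j}$ and $\Delta=\sum_jd_j^2$. Given $\alpha,\beta\in(0,1/2)$ and $\Delta_L>0$, a test of $H_0:\Delta=0$ is required to satisfy
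$$P(\text{reject})\le\alpha\ \text{ when }\Delta=0,\qquad P(\text{reject})\ge1-\beta\ \text{ when }\Delta\ge\Delta_L. \tag{1.1}$$
No sparsity is assumed.

Let $x_{ijl}$ be the $j$th variable of the $l$th individual from $\pi_i$. A *measurement* reveals one $x_{ijl}$. A procedure chooses its measurements using earlier results and auxiliary random numbers, and $M$ denotes their total number. It is an *$r$-stage procedure* if it measures in at most $r$ batches, each chosen before any of its results is seen. The case $r=\infty$ is unrestricted sequential sampling. We use the following conditions where indicated:

**(A-i)** $\pi_1$ and $\pi_2$ are normal;

**(A-ii)** $\sigma_{(i)j}\le\sigma_i$ for all $i,j$, where $\sigma_1,\sigma_2$ are known;

**(A-iii)** each $x_{ijl}-\mu_{ij}$ is symmetrically distributed about zero.

The closest earlier results come from adaptive sensing and bandit theory. We quote them for unit variances and fixed error probabilities. Castro (2014) obtained the order $p/\Delta$ for signals of specified sparsity and magnitude. Saad et al. (2023) compared two coordinatewise ordered mean vectors of unknown sparsity. Their upper bound is $p/\Delta$ times three logarithms and an iterated logarithm. Graf et al. (2025) treated unordered vectors, again up to a polylogarithmic factor. These two papers allow sub-Gaussian noise and unknown $\Delta$, and their lower bounds for this task have order $p/\Delta$.

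For a discrete analogue, Blanca et al. (2022) gave an upper bound with three logarithms, and Gay et al. (2025) gave one with two. If any unit linear combination of the variables can be observed at the price of one measurement, order $p/\Delta$ suffices (Maiti et al., 2026; Meisami, 2026). To our knowledge, it was not known whether any logarithm is necessary when single variables are measured. We show that exactly one is, and we find its constant.

Section 2 states the minimum cost and the lower bounds. Section 3 gives the sequential procedure, and Section 4 the two-stage and multistage procedures. All proofs are in the Appendix.

Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$. We write $x^+=\max(x,0)$, $x^-=(-x)^+$, $\log_1p=\log p$ and $\log_{r+1}p=\log\log_rp$. Finally,
$$v=(\sqrt{\sigma_1}+\sqrt{\sigma_2})^2,\qquad v_j=(\sqrt{\sigma_{(1)j}}+\sqrt{\sigma_{(2)j}})^2,\qquad V=\sum_{j=1}^pv_j .$$

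## 2. NUMBER OF MEASUREMENTS FOR THE TWO-SAMPLE TEST

### 2.1. SAMPLE SIZE DETERMINATION

Let $\Theta$ be the set of $\boldsymbol\theta=(\boldsymbol\mu_1,\boldsymbol\mu_2,\boldsymbol\Sigma_1,\boldsymbol\Sigma_2)$ allowed by (A-i) and (A-ii). The correlations are arbitrary. Let $C_r$ be the infimum of $\sup_{\boldsymbol\theta\in\Theta}E_{\boldsymbol\theta}(M)$ over all $r$-stage procedures that satisfy (1.1) on $\Theta$. Define
$$\kappa=(1-\alpha)\log\frac{1-\alpha}{\beta},\qquad 
g_r(p)=\begin{cases}(\log p)^2,&r=1,\\ 2\log p\,\log_rp,&2\le r<\infty,\\ \sqrt{2/(\pi e)}\,\log p,&r=\infty.\end{cases}$$
Note that $\sqrt{2/(\pi e)}=2\phi(1)\approx0.484$. Our main result is as follows.

**Theorem 2.1.** *Fix $r\in\{1,2,\dots,\infty\}$ and $\eta\in(0,1)$. There are constants $c$ and $p_0$, depending only on $(\alpha,\beta,r,\eta)$, such that for $p\ge p_0$ and all $\Delta_L,\sigma_1,\sigma_2>0$,*
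$$\max\Big\{(1-\eta)\frac{\kappa vp\,g_r(p)}{\Delta_L},\ (1-\alpha-\beta)p\Big\}\le C_r\le(1+\eta)\frac{\kappa vp\,g_r(p)}{\Delta_L}+cp .$$
*In particular, if $\Delta_L/v=o(g_r(p))$ as $p\to\infty$, for instance if $\Delta_L$ and $v$ are fixed, then*
$$C_r=(1+o(1))\,\kappa vp\,g_r(p)/\Delta_L .$$

**Remark 2.1.** When $\boldsymbol\Sigma_i=\sigma_i\mathbf I_p$, formula (3.4) of Aoshima and Yata (2011) amounts to $\sqrt2(z_\alpha+z_\beta)vp^{3/2}/\Delta_L$ measurements, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Theorem 2.1 replaces the factor $\sqrt p$ by $g_r(p)$. For fixed $\Delta_L$ and $v$, each additional stage lowers the order of the cost, and no fixed number of stages reaches the sequential order.

### 2.2. LOWER BOUNDS

The lower bounds hold even when the covariance matrices are known and the cost is counted only under $H_0$.

**Theorem 2.2.** *Assume (A-i). Let $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$ be known and diagonal, with $\max_jv_j\le c_0V/p$ for a fixed $c_0$. Consider an $r$-stage procedure that stops w.p.1 and satisfies (1.1) for all $\boldsymbol\mu_1,\boldsymbol\mu_2$. Whenever $\boldsymbol\mu_1=\boldsymbol\mu_2$,*
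$$E(M)\ge(1-\alpha-\beta)p\quad\text{and}\quad E(M)\ge(1-o(1))\,\kappa Vg_r(p)/\Delta_L\quad(p\to\infty).$$
*The $o(1)$ term depends only on $(p,\alpha,\beta,r,c_0)$.*

A saving in measurements has to be paid for in individuals.

**Theorem 2.3.** *In the setting of Theorem 2.2, suppose that no variable is measured more than $n$ times. Whenever $\boldsymbol\mu_1=\boldsymbol\mu_2$,*
$$E(M)\ge\frac{2(1-\alpha-\beta)^2V^2}{3n\Delta_L^2}.$$

**Remark 2.2.** Let $\Delta_L$ and $V/p$ be fixed. With $O(\sqrt p)$ individuals, the order $p^{3/2}$ cannot be improved. A procedure with cost $O(pg_r(p))$ must be allowed at least of order $p/g_r(p)$ individuals. The procedures below take every measurement on a new individual, which makes correlations irrelevant. They are meant for experiments in which assays, rather than individuals, are the scarce resource.

## 3. SEQUENTIAL PROCEDURE

### 3.1. A STOPPING RULE FOR ONE VARIABLE

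Let $y_1,y_2,\dots$ be i.i.d. on $[-b,b]$ with mean $m$ and variance $w$. Let
$$U_n=\frac1{n(n-1)}\sum_{k\ne l}^ny_ky_l$$
be the unbiased estimator of $m^2$. Let $U_{n,-l}$ be the same statistic computed from $y_1,\dots,y_n$ with $y_l$ left out. Define, with $0/0=0$,
$$\rho_2=\frac{U_2^+}{b^2},\qquad \rho_n=\frac{U_n^+}{n^{-1}\sum_{l=1}^nU_{n,-l}^+}\quad(n\ge3). \tag{3.1}$$
Since $U_n$ is the average of the $U_{n,-l}$, every $\rho_n$ lies in $[0,1]$.

A *probe* with horizon $T\ge2$ observes $y_1,y_2$ and passes step 2 with probability $\rho_2$. Having passed step $n-1<T$, it observes $y_n$ and passes step $n$ with probability $\rho_n$. It ends at its first failure, and it *succeeds* if it passes step $T$.

The probe always stops when $U_n\le0$. For $n\ge3$ it always passes when all the leave-one-out estimates are positive. Roughly, it continues as long as the $t$-statistic exceeds one in absolute value.

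**Theorem 3.1.** *For every distribution on $[-b,b]$, the following hold.*

*(i) The probe passes step $n$ with probability exactly $E(U_n^+)/b^2$, for $2\le n\le T$.*

*(ii) Its success probability $q$ satisfies $q\ge m^2/b^2$. If $m=0$, then $q\le w/\{b^2(T-1)\}$.*

*(iii) Its expected number of observations is at most $2\phi(1)(w/b^2)\log T+3Tq+c_*$, where $c_*$ is an absolute constant.*

**Remark 3.1.** The idea of turning reverse-time martingales into stopping rules comes from work on Bernoulli factories; see Nacu and Peres (2005) and Łatuszyński et al. (2011). For square-root boundaries, see Breiman (1967) and Shepp (1967).

### 3.2. SEQUENTIAL TWO-SAMPLE TEST

A *reading* of variable $j$ is the mean of $n_{1j}$ new measurements from $\pi_1$ minus the mean of $n_{2j}$ new measurements from $\pi_2$. It has mean $d_j$ and variance $w_j=\sigma_{(1)j}/n_{1j}+\sigma_{(2)j}/n_{2j}$. Under (A-ii), the choice $n_{ij}=\lceil t\sqrt{\sigma_iv}\,\rceil$ gives $w_j\le1/t$ and uses at most $vt+2$ measurements. We call this a reading of *precision* $t$.

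Fix any block sizes $n_{ij}$, and let $\bar w$ be a known bound on $\max_jw_j$. For $\beta_0,\eta\in(0,1)$, define
$$K=\frac{\log(1/\beta_0)}{(1-\eta)^2\Delta_L},\quad J=\Big\lceil K\big(\sqrt{\Delta_L}+\sqrt{\bar w/\eta}\big)^2\Big\rceil,\quad b=\sqrt{J/K},\quad T=\Big\lceil\frac{Kp\bar w}{\eta}\Big\rceil+1 .$$
The test has two steps.

1. Run $J$ probes with horizon $T$ for each variable, one probe after another. Feed each probe new readings of its variable, clipped to $[-b,b]$.
2. Stop and reject $H_0$ at the first success. Accept $H_0$ if all $Jp$ probes fail.

**Theorem 3.2.** *Assume (A-iii). For every $p$, this test has size at most $\eta$, and power at least $1-\beta_0$ when $\Delta\ge\Delta_L$. For all $\boldsymbol\mu_1,\boldsymbol\mu_2$, its expected number of readings is at most*
$$2\phi(1)K\Big(\sum_{j=1}^pw_j\Big)\log T+c_*Jp+3T. \tag{3.2}$$

**Remark 3.2.** No moment beyond the second is assumed. The proof also shows that, whatever the means, a variable with $d_j=0$ causes rejection with probability at most $\eta$. A rejection therefore selects a variable with family-wise error rate at most $\eta$.

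### 3.3. UNKNOWN VARIANCES

The leading term of (3.2) contains the true variances. A pilot sample is needed only to divide the effort between the two populations. Take $n_0$ measurements of each variable from each population. Let $s_{1j},s_{2j}$ be the sample standard deviations, and put $f_j=s_{1j}/(s_{1j}+s_{2j})$. Then run the test of Section 3.2 with
$$n_{1j}=\lceil(f_j+\eta)/\eta\rceil,\qquad n_{2j}=\lceil(1-f_j+\eta)/\eta\rceil,\qquad\bar w=\sigma_1+\sigma_2 . \tag{3.3}$$
This leads to the next theorem.

**Theorem 3.3.** *Fix $\Delta_L,\sigma_1,\sigma_2$ and $\eta'>0$. There is a sequential procedure satisfying (1.1) on $\Theta$ such that, for every $\boldsymbol\theta\in\Theta$,*
$$E_{\boldsymbol\theta}(M)\le(1+\eta')\,\kappa Vg_\infty(p)/\Delta_L+cp,$$
*where $c$ depends on neither $p$ nor $\boldsymbol\theta$.*

For diagonal covariance matrices with $V/p$ bounded away from zero, this matches Theorem 2.2. In that case, not knowing the $2p$ variances costs nothing to first order.

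## 4. TWO-STAGE AND MULTISTAGE PROCEDURES

Fix $r<\infty$ and $\beta_0,\eta\in(0,1)$, and let $p$ be large. In this section put $K=\{\log(1/\beta_0)+2\eta\}/\Delta_L$. Choose $z>0$ with $r\Phi(-z)\le\beta_0(1-e^{-\eta})$. The test has three steps.

1. Draw independent standard exponential variables $\xi_1,\dots,\xi_p$, and put $e_j=\xi_j+\eta/p$. If $r=1$, let $B_{1j}=pe_j(\log p)^2$. If $r\ge2$, let $B_{sj}=\log_{r-s}p$ for $s<r$, and $B_{rj}=p^2$. Define
$$a_{sj}=\sqrt{2\log B_{sj}},\qquad t_{sj}=K(a_{sj}+z)^2/e_j .$$
Initially all variables are retained.
2. At stage $s=1,\dots,r$, take one reading $y_{sj}$ of precision $t_{sj}$ for each retained variable. Continue to retain that variable only if $\sqrt{t_{sj}}\,|y_{sj}|>a_{sj}$. If, however, $s\ge2$ and the precisions required at stage $s$ add up to more than $Kp\log p\sqrt{\log_rp}$, reject $H_0$ without carrying out the stage.
3. After stage $r$, reject $H_0$ if and only if some variable is still retained.

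**Theorem 4.1.** *Assume (A-i) and (A-ii). This test has power at least $1-\beta_0$ when $\Delta\ge\Delta_L$. As $p\to\infty$, its size is $o(1)$ and*
$$\sup_{\boldsymbol\theta\in\Theta}E_{\boldsymbol\theta}(M)\le(1+o(1))Kvp\,g_r(p)+2rp .$$
*The $o(1)$ terms depend only on $(p,r,\beta_0,\eta,z)$.*

**Remark 4.1.** The ingredients of this design are known. Spreading effort over all scales goes back to Levin (1987), and random precisions to Andoni et al. (2011). Repeated screening is used by Haupt et al. (2011) and Malloy and Nowak (2014). Iterated logarithms arise from limited rounds in selection problems (Agarwal et al., 2017). What is new is a calibration that attains the lower bound of Theorem 2.2, constant included.

## APPENDIX

**Proof of Theorem 2.1.** We use Theorems 2.2, 3.2 and 4.1, whose proofs follow. The lower bounds are Theorem 2.2 with $\boldsymbol\Sigma_i=\sigma_i\mathbf I_p$.

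For the upper bounds, let the tuning constant $\eta<\alpha$ be small, and put $\beta_0=\beta/(1-\alpha+\eta)$. Start from a test with size at most $\eta$ and power at least $1-\beta_0$. Reject without sampling with probability $\alpha-\eta$, and otherwise run that test. The resulting test satisfies (1.1). Its expected cost is multiplied by $1-\alpha+\eta$, and
$$(1-\alpha+\eta)\log(1/\beta_0)\to\kappa\quad\text{as }\eta\to0. \tag{A.1}$$
For $r<\infty$ the claim now follows from Theorem 4.1.

For $r=\infty$, apply Theorem 3.2 to readings of precision $1/\bar w$, where $\bar w=\min(\eta v,\Delta_L)$. Each reading costs at most $(1+2\eta)v/\bar w$ measurements, and $v/\bar w\le1/\eta+v/\Delta_L$. Both $J$ and $T/p$ are bounded in terms of $(\beta_0,\eta)$. Hence (3.2) gives
$$E_{\boldsymbol\theta}(M)\le(1+2\eta)Kvp\,g_\infty(p)+c(1+v/\Delta_L)p .$$
Since $g_\infty(p)\to\infty$, the claim follows from (A.1). $\square$

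**Proof of Theorem 2.2.** By translation, take the null point to be $\boldsymbol\mu_1=\boldsymbol\mu_2=\mathbf0$, and write $P_0,E_0$ there. Consider the means
$$\mu_{1j}=\sqrt{\sigma_{(1)j}}\,\nu_j,\qquad\mu_{2j}=-\sqrt{\sigma_{(2)j}}\,\nu_j,$$
for which $\Delta=\sum_jv_j\nu_j^2$. Divide a measurement of variable $j$ by $\sqrt{\sigma_{(1)j}}$ or by $-\sqrt{\sigma_{(2)j}}$, according to its population. Given the past, the result is $N(\nu_j,1)$. We may therefore regard the procedure as reading from $p$ independent streams of i.i.d. $N(\nu_j,1)$ variables.

Let $N_j$ and $S_j$ be the number and the sum of the values read from stream $j$. Then $M=\sum_jN_j$. Under $P_0$, embed the partial sums of stream $j$ in a standard Brownian motion $W$. Then $S_j=W(N_j)$, and $N_j$ is a stopping time once the other streams and the auxiliary random numbers are put into the initial $\sigma$-field.

If only $\nu_j$ is nonzero, the power is at most $\alpha+P_0(N_j\ge1)$. Thus $P_0(N_j\ge1)\ge1-\alpha-\beta$, which proves the first bound.

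For the second bound, put $u_0=\Delta_L/V$. We may assume that
$$u_0E_0(M)\le(\log p)^{5/2}, \tag{A.2}$$
since otherwise the bound holds for large $p$. Fix $\eta\in(0,1/2)$, and let $I=[u_0p^\eta,u_0p^{1-\eta}]$. Define
$$L_j(u)=\cosh(\sqrt u\,S_j)e^{-uN_j/2},\qquad A(u)=\frac{u}{u_0(\log p)^3},$$
$$H(u)=\sum_jE_0\{L_j(u);\,L_j(u)>A(u)\}.$$
Let $P_{j,u}$ be the law under which $\nu_j=\pm\sqrt u$ with a fair sign and all other means vanish. The procedure stops w.p.1, so $L_j(u)$ is the density of the observed record under $P_{j,u}$ with respect to $P_0$. In particular $E_0L_j(u)=1$. For large $p$, we have $A(u)\ge p^{\eta/2}$ on $I$.

Step 1 below shows that (1.1) forces $H(u)$ to be large at every scale $u\in I$. It truncates likelihood ratios in the spirit of Ingster (1997). Steps 2–4 bound an integral of $H$ by the cost. Meisami (2026) also charges one budget against all scales, for nonadaptive linear measurements.

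*Step 1: Uniformly in $u\in I$,*
$$H(u)\ge\frac{\kappa-o(1)}{1+\eta}\cdot\frac{u}{u_0}. \tag{A.3}$$

Let the $\nu_j$ be independent, equal to $\pm\sqrt u$ with probability $x/2$ each and to zero otherwise. The resulting mixture has density $R_x=\prod_j\{1+x(L_j(u)-1)\}$ with respect to $P_0$.

Take $x=\varepsilon=(1+\eta)u_0/u$, which is $O(p^{-\eta})$. Under this prior, $\Delta$ has mean $(1+\eta)\Delta_L$ and variance at most
$$\varepsilon u^2\sum_jv_j^2\le(1+\eta)c_0\Delta_L^2p^{-\eta}.$$
By Chebyshev's inequality and (1.1),
$$E_0(R_\varepsilon;\text{accept})\le\beta+o(1). \tag{A.4}$$

Write $A=A(u)$ and $L_j=L_j(u)$, and put
$$Y_j=\min(L_j,A),\qquad X=\varepsilon\sum_j(1-Y_j),\qquad Q=\varepsilon^2\sum_j(Y_j-1)^2.$$
For $0<y\le A$ we have $(y-1)^2\le2A(y-1-\log y)$, and $y-1-\log y$ increases on $[1,\infty)$. Since $-\log L_j\le uN_j/2$,
$$E_0(Y_j-1)^2\le2A\,E_0(L_j-1-\log L_j)\le Au\,E_0(N_j).$$
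By (A.2), $E_0(Q)\le(1+\eta)^2(\log p)^{-1/2}\to0$.

Fix $\lambda\ge1$. For large $p$ we have $\lambda\varepsilon\le1/2$. The inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ then gives
$$R_{\lambda\varepsilon}\ge\exp(-\lambda X-\lambda^2Q). \tag{A.5}$$
Because $E_0R_{\lambda\varepsilon}=1$ and $y^+\le e^y$, it follows that $E_0(X^-)\le1/\lambda+\lambda E_0(Q)$. As $\lambda$ is arbitrary, $E_0(X^-)\to0$.

Let $q=P_0(\text{accept})\ge1-\alpha$. By (A.4), (A.5) with $\lambda=1$, and Jensen's inequality,
$$\beta+o(1)\ge q\exp\Big\{-\frac{E_0(X^++Q)}{q}\Big\}\ge(1-\alpha)\exp\Big\{-\frac{E_0(X^++Q)}{1-\alpha}\Big\}.$$
Hence $E_0(X)\ge\kappa-o(1)$. Finally, $E_0(X)=\varepsilon\sum_jE_0(L_j-Y_j)\le\varepsilon H(u)$. This proves (A.3).

*Step 2: The case $r=\infty$.* Define an even function $\psi$ by $\psi=0$ on $[-1,1]$ and, for $x>1$,
$$\psi(x)=(x^2-1)h(x),\qquad h(x)=\int_1^x\frac{2\{\phi(1)-y\phi(y)\}}{\phi(y)(y^2-1)^2}\,dy .$$
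The function $y\phi(y)$ is largest at $y=1$. So the integrand is nonnegative and its singularity at $1$ is removable. Thus $\psi\ge0$ and $\psi(1)=\psi'(1)=0$, and $\psi'$ is locally Lipschitz. For $x>1$,
$$\psi-\tfrac12x\psi'+\tfrac12\psi''=\frac{\{\phi(x)(x^2-1)^2h'(x)\}'}{2\phi(x)(x^2-1)}=1 .$$
By l'Hôpital's rule,
$$\psi(x)\sim\frac{2\phi(1)}{x^3\phi(x)}\quad\text{as }x\to\infty. \tag{A.6}$$
In particular $E\psi(Z)<\infty$.

Itô's formula applies to $\psi$ because $\psi'$ is locally Lipschitz. Fix $\delta\in(0,1)$. For $t\ge\delta$, it shows that $t\psi(W(t)/\sqrt t)$ is a local martingale plus $\int_\delta^t1\{|W(s)|>\sqrt s\}\,ds$. The process is nonnegative. Localize, stop at $\max(N_j,\delta)$ and use Fatou's lemma to get
$$E_0\{N_j\psi(S_j/\sqrt{N_j});\,N_j\ge1\}\le\delta E\psi(Z)+E_0(N_j).$$
Letting $\delta\to0$ gives
$$E_0\{N_j\psi(S_j/\sqrt{N_j});\,N_j\ge1\}\le E_0(N_j). \tag{A.7}$$

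Now suppose $N_j\ge1$, and put $x=|S_j|/\sqrt{N_j}$ and $a=\sqrt{uN_j}$. Then
$$L_j(u)=\frac{\phi(x-a)+\phi(x+a)}{2\phi(x)}\le e^{ax-a^2/2}.$$
Let $A_*=p^{\eta/2}\ge e$. The inequality $L_j(u)>A_*$ forces $a>1/x$ and $x^2>2\log A_*$. Therefore
$$\int_0^\infty L_j(u)1\{L_j(u)>A_*\}\frac{du}{u^2}\le1\{x^2>2\log A_*\}\frac{N_j}{\phi(x)}\int_{1/x}^\infty\frac{\phi(x-a)+\phi(x+a)}{a^3}\,da .$$

The last integral is $(1+o(1))x^{-3}$ as $x\to\infty$. Indeed, the range $a<x/2$ and the term $\phi(x+a)$ together contribute $O(x^4\phi(x/2))$. The remainder is $x^{-3}E\{(1+Z/x)^{-3};Z>-x/2\}$, to which bounded convergence applies.

By (A.6), the right side of the last display is at most $(1+o(1))N_j\psi(x)/\{2\phi(1)\}$ as $p\to\infty$, uniformly in $x$. When $N_j=0$ the left side vanishes. Take expectations, use (A.7), and sum over $j$:
$$\int_IH(u)\frac{du}{u^2}\le(1+o(1))\frac{E_0(M)}{2\phi(1)} .$$
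On the other hand, (A.3) gives
$$\int_IH(u)\frac{du}{u^2}\ge(\kappa-o(1))\,\frac{1-2\eta}{1+\eta}\cdot\frac{\log p}{u_0}. \tag{A.8}$$
Since $\eta$ is arbitrary, the case $r=\infty$ follows.

*Step 3: The case $2\le r<\infty$.* For $\ell>0$, define
$$G(y,\ell)=P(y/2+\sqrt y\,|Z|>\ell),\qquad\Gamma(\ell,Z)=\frac{(\sqrt{Z^2+2\ell}+|Z|)^2}{4\ell^2}.$$
The event defining $G$ is $\{y>1/\Gamma(\ell,Z)\}$. Hence
$$\int_0^\infty G(un,\ell)\frac{du}{u^2}=n\gamma(\ell),\qquad\gamma(\ell)=E\,\Gamma(\ell,Z)\sim\frac1{2\ell}\quad(\ell\to\infty). \tag{A.9}$$

Let $L_j^{(s)}(u)$ be the likelihood ratio after stage $s$, with $L_j^{(0)}=1$. Let $n_{js}$ be the number of values read from stream $j$ at stage $s$, and let $S'$ be their sum. Since $\cosh(x+y)\le e^{|y|}\cosh x$,
$$\log(L_j^{(s)}/L_j^{(s-1)})\le\sqrt u\,|S'|-un_{js}/2 .$$
Under $P_{j,u}$ we have $|S'|\le\sqrt u\,n_{js}+\sqrt{n_{js}}\,|Z|$, with $Z$ independent of the earlier stages.

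Take constants $1=A_0<A_1<\dots<A_r=p^{\eta/2}$, and put $\ell_s=\log(A_s/A_{s-1})$. Conditioning on the first $s-1$ stages and changing measure gives
$$P_{j,u}\big(L_j^{(s-1)}\le A_{s-1},\,L_j^{(s)}>A_s\big)\le A_{s-1}E_0G(un_{js},\ell_s). \tag{A.10}$$
If $L_j(u)>A(u)$ with $u\in I$, then one of these $r$ events occurs. Also, $H(u)=\sum_jP_{j,u}(L_j(u)>A(u))$. By (A.9),
$$\int_IH(u)\frac{du}{u^2}\le E_0(M)\max_{1\le s\le r}A_{s-1}\gamma(\ell_s).$$

Choose $A_s=\log_{r-s}p/(\log_{r-s+1}p)^2$ for $1\le s<r$. Then $\ell_s\sim\log_{r-s+1}p$ for $s<r$, and $\ell_r\sim(\eta/2)\log p$. The term with $s=1$ is $(1+o(1))/(2\log_rp)$. Each term with $s\ge2$ is $O\{(\log_{r-s+2}p)^{-2}\}=o(1/\log_rp)$. Comparison with (A.8) proves this case.

*Step 4: The case $r=1$.* Put $\ell(u)=\log A(u)$. The argument for (A.10) gives $H(u)\le\sum_jE_0G(uN_j,\ell(u))$.

Fix $n$ and $Z$, and consider the set of $u\in I$ with $un/2+\sqrt{un}\,|Z|>\ell(u)$. If it is nonempty, its infimum $u_*$ satisfies $1/u_*\le n\Gamma(\ell(u_*),Z)$. The integral of $\ell(u)/u^2$ over this set is then at most
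$$\int_{u_*}^\infty\frac{\ell(u)}{u^2}\,du=\frac{\ell(u_*)+1}{u_*}\le n\{\ell(u_*)+1\}\Gamma(\ell(u_*),Z).$$
The function $(\ell+1)\Gamma(\ell,Z)$ decreases in $\ell$, and its expectation tends to $1/2$ as $\ell\to\infty$. Since $\ell(u_*)\ge(\eta/2)\log p$,
$$\int_I\ell(u)H(u)\frac{du}{u^2}\le(1/2+o(1))E_0(M).$$
Finally, $\int_I\ell(u)\,du/u\sim(1-2\eta)(\log p)^2/2$. Combining this with (A.3) completes the proof. $\square$

**Proof of Theorem 2.3.** Keep the preceding notation. Let the $\nu_j$ equal $\pm\sqrt{u_0}$ with independent fair signs, so that $\Delta=\Delta_L$. By (1.1), the total variation distance between $P_0$ and this mixture is at least $1-\alpha-\beta$. Pinsker's inequality and the bound $\log\cosh y\ge y^2/2-y^4/12$ give
$$2(1-\alpha-\beta)^2\le-\sum_jE_0\log L_j(u_0)\le\sum_jE_0\Big\{\frac{u_0(N_j-S_j^2)}2+\frac{u_0^2S_j^4}{12}\Big\}.$$
Apply optional stopping to $W^2-t$ and $W^4-6tW^2+3t^2$ at the bounded time $N_j$. This gives $E_0S_j^2=E_0N_j$ and $E_0S_j^4\le6E_0(N_jS_j^2)$. By Schwarz's inequality, $E_0S_j^4\le36E_0N_j^2\le36nE_0N_j$. Thus $2(1-\alpha-\beta)^2\le3u_0^2nE_0(M)$. $\square$

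**Proof of Theorem 3.1.** (i) Let $\mathcal E_n$ be generated by the symmetric functions of $y_1,\dots,y_n$. We claim that
$$E(\rho_2\cdots\rho_n\mid\mathcal E_n)=U_n^+/b^2 .$$
This is clear for $n=2$. Suppose it holds for $n-1$. Since $y_n$ is independent of the earlier values,
$$E(\rho_2\cdots\rho_{n-1}\mid\mathcal E_{n-1},y_n)=U_{n,-n}^+/b^2.$$
Now $\mathcal E_n\subset\sigma(\mathcal E_{n-1},y_n)$. Exchangeability therefore gives
$$E(\rho_2\cdots\rho_{n-1}\mid\mathcal E_n)=\frac1{nb^2}\sum_{l=1}^nU_{n,-l}^+ .$$
Multiplying by $\rho_n$, which is $\mathcal E_n$-measurable, proves the claim. Taking expectations proves (i).

(ii) We have $E(U_T^+)\ge E(U_T)=m^2$. If $m=0$, then $E(U_T^2)=2w^2/\{T(T-1)\}$, so $E(U_T^+)=E|U_T|/2\le w/(T-1)$.

(iii) By (i), the expected number of observations is $2+b^{-2}\sum_{n=2}^{T-1}E(U_n^+)$. Let $Z_n=\sqrt n(\bar y_n-m)$, and let $s_n^2$ be the sample variance. Then
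$$U_n=m^2+\frac{2mZ_n}{\sqrt n}+\frac{Z_n^2-s_n^2}{n}.$$
Here and below, the $O$-constants are absolute. We have $E|s_n^2-w|=O(b^2/\sqrt n)$. Since $EZ_n^2=w$ and $E|y_1-m|^3\le2bw$, the Berry–Esseen theorem gives
$$E(Z_n^2-w)^+=E(w-Z_n^2)^+=w\int_0^1P(Z_n^2<wx)\,dx=wE(1-Z^2)^++O(b^2/\sqrt n).$$
Moreover, $E(1-Z^2)^+=[x\phi(x)]_{-1}^1=2\phi(1)$. Therefore
$$E(U_n^+)\le m^2+2|m|\sqrt{w/n}+2\phi(1)w/n+O(b^2n^{-3/2}).$$
Sum over $n$, and use $4|m|\sqrt{wT}\le2Tm^2+2w$, $w\le b^2$ and $m^2/b^2\le q$. This proves (iii). $\square$

**Proof of Theorem 3.2.** Write a reading as $d_j+\zeta$, where $\zeta$ is symmetric with variance $w_j$. Clipping is 1-Lipschitz, so the clipped reading has variance at most $w_j$. By symmetry, its mean is
$$m_j=\int_0^{d_j}P(|x+\zeta|<b)\,dx.$$
Since $b\ge\sqrt{\Delta_L}+\sqrt{\bar w/\eta}$, Chebyshev's inequality shows that the integrand is at least $1-\eta$ for $|x|\le\sqrt{\Delta_L}$. Thus $m_j^2\ge(1-\eta)^2\min(d_j^2,\Delta_L)$.

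The probes are independent. When $\Delta\ge\Delta_L$, Theorem 3.1(ii) bounds the probability of acceptance by
$$\prod_j(1-m_j^2/b^2)^J\le\exp\Big(-K\sum_jm_j^2\Big)\le\beta_0 .$$
If $d_j=0$, then $m_j=0$. The success probabilities of the probes of such variables add up to at most $Kp\bar w/(T-1)\le\eta$. This proves the size bound and Remark 3.2.

Let $q_k$ be the success probability of the $k$th probe, and let $r_k$ be the probability that it is started. The test stops at the first success, so $\sum_kr_kq_k\le1$. Multiply the bound of Theorem 3.1(iii) by $r_k$ and sum over $k$. Since $J/b^2=K$, this gives (3.2). $\square$

**Proof of Theorem 3.3.** Let $f_j^*=\sqrt{\sigma_{(1)j}/v_j}$. The logistic function is $1/4$-Lipschitz, so
$$|f_j-f_j^*|\le\tfrac14\big|\log(s_{1j}/\sqrt{\sigma_{(1)j}})-\log(s_{2j}/\sqrt{\sigma_{(2)j}})\big|.$$
Under (A-i), the law of the right side does not depend on $\boldsymbol\theta$. We can thus choose $n_0=n_0(\eta)$ such that $P(|f_j-f_j^*|>\eta)\le\eta^2$.

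With (3.3), we always have $w_j\le\min(v_j,\bar w)$, and $w_j\le\eta v_j$ when $|f_j-f_j^*|\le\eta$. Hence $E(w_j)\le\eta(1+\eta)v_j$. A reading uses at most $(1+4\eta)/\eta$ measurements.

Apply Theorem 3.2 conditionally on the pilot sample. Since $J=O(1)$, $T=O(p)$ and $V\le vp$,
$$E_{\boldsymbol\theta}(M)\le(1+\eta)(1+4\eta)KVg_\infty(p)+O(p)$$
uniformly on $\Theta$. Randomize as in the proof of Theorem 2.1, and take $\eta$ small in (A.1). $\square$

**Proof of Theorem 4.1.** We begin with the power. For each $j$, $P(e_j>Kd_j^2)\le\exp(-Kd_j^2+\eta/p)$. When $\Delta\ge\Delta_L$, the probability that $e_j>Kd_j^2$ for all $j$ is therefore at most $\beta_0e^{-\eta}$.

Otherwise, fix a $j$ with $e_j\le Kd_j^2$. Then $\sqrt{t_{sj}}\,|d_j|\ge a_{sj}+z$, so each stage discards this variable with probability at most $\Phi(-z)$. Early rejection can only increase the power. The probability of acceptance is thus at most $\beta_0e^{-\eta}+r\Phi(-z)\le\beta_0$.

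Under $H_0$, a retained variable survives stage $s$ with conditional probability at most $2\Phi(-a_{sj})\le1/B_{sj}$. Direct integration gives
$$E(1/e_j)=\log p+O(1),\qquad E\{2\log(pe_j)/e_j\}=(\log p)^2+O(\log p). \tag{A.11}$$

Let $r=1$. The size is at most $\sum_jE(1/B_{1j})=O(1/\log p)$. By (A.11), $E(a_{1j}^2/e_j)\sim(\log p)^2$. By Schwarz's inequality, $E(a_{1j}/e_j)=O\{(\log p)^{3/2}\}$. The expected total precision is therefore $(1+o(1))Kp(\log p)^2$.

Let $r\ge2$. Since $a_{1j}^2=2\log_rp$, stage 1 has expected total precision $(1+o(1))Kp\,g_r(p)$. By the cap in step 2, each later stage uses total precision $o(Kp\,g_r(p))$, whatever the means.

For $s\ge2$ we have $a_{sj}^2\le4B_{s-1,j}$. Under $H_0$, the expected precision required at stage $s$ is thus at most
$$\sum_jE(t_{sj})/B_{s-1,j}=O(Kp\log p).$$
By Markov's inequality, early rejection has probability $O\{(\log_rp)^{-1/2}\}$. Rejection after stage $r$ has probability at most $1/p$. Hence the size is $o(1)$.

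In both cases, a stage costs at most $v$ times its total precision plus $2p$ measurements. This gives the bound on $E_{\boldsymbol\theta}(M)$. $\square$
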